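# Simpler Algorithms for Resource Allocation under Varying Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unsplittable flow problem on a line with bag constraints, jobs compete for a resource whose supply changes over time, and each job may run as at most one of several listed instances. For inputs with $n$ instances, Chakaravarthy, Choudhury, Gupta, Roy and Sabharwal (ESA 2014) gave an $O(\log n)$-approximation in general and a 17-approximation under the no-bottleneck assumption, both in time $O(n^2)$. We give a short, self-contained proof of both theorems by applying one local ratio procedure with two choices of weights. The running time is unchanged. The ratios improve to $12+5\lfloor\log_2 n\rfloor$ in general and to 12 under the no-bottleneck assumption.

## 1 Introduction

The *unsplittable flow problem on a line* (UFP) asks for a most profitable set of jobs that can share a resource of time-varying capacity. A job holds a fixed amount of the resource throughout a fixed interval. In the version with *bag constraints* (BagUFP), a job instead comes with a list of alternatives, such as its possible placements between a release time and a deadline. This paper simplifies the combinatorial approximation algorithms for BagUFP and their analysis.

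**BagUFP - Problem Definition:** There are timeslots $1,\dots,T$, and timeslot $t$ has *capacity* $c(t)$. A set $\mathcal U$ of $n$ *job instances* is partitioned into *jobs*. An instance $u$ has a *span* $[s(u),e(u)]$, a *demand* $h(u)>0$ and a *profit* $p(u)\ge 0$. It is *active* at the timeslots of its span, and two instances *overlap* if their spans meet. A set $S\subseteq\mathcal U$ is *feasible* if it meets two conditions:

- *Capacity constraint:* for every $t$, the members of $S$ active at $t$ have total demand at most $c(t)$.
- *Bag constraint:* no two members of $S$ belong to the same job.

The goal is to maximize $p(S)=\sum_{u\in S}p(u)$ over feasible sets. We write $\mathrm{Opt}(V)$ for the largest profit of a feasible subset of $V\subseteq\mathcal U$.

*Remark.* As in [7], we assume $T\le 2n$. This is arranged by dropping unused timeslots and merging consecutive timeslots with the same active instances, keeping the least capacity. Running times count arithmetic operations, and logarithms are to base 2.

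**Special Cases of BagUFP:** The *no-bottleneck assumption* (NBA) says that no demand exceeds $c_{\min}=\min_t c(t)$. The problem under this assumption is called BagNbaUFP. The case in which every job has a single instance is UFP.

**Prior Work:** UFP admits a PTAS [12], whereas BagUFP is APX-hard already for unit demands and capacities [16]. The local ratio technique gives a 2-approximation in the unit case [4,5] and a 5-approximation for uniform capacities [4]. For BagNbaUFP, ratios of 120 [8] and 65 [10] came first.

The closest work to ours is that of Chakaravarthy et al. [7]. Its two main results are a ratio of 17 for BagNbaUFP and a ratio of $9+16\lceil\log 2n\rceil$ for BagUFP, both in time $O(n^2)$. Grandoni, Ingala and Uniyal [11] later obtained $O(\log n/\log\log n)$ for BagUFP using linear programming. Our subject is the quadratic-time results of [7], and we do not match that ratio. Armbruster et al. [3], writing in 2025, list 17 as the best ratio known for BagNbaUFP.

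**Our Results:** We prove both main results of [7] from first principles, with smaller constants:

- a $(12+5\lfloor\log n\rfloor)$-approximation for BagUFP in time $O(n^2)$;
- a 12-approximation for BagNbaUFP in time $O(n^2)$.

The main simplification concerns instances of small demand, the technical core of [7]. The algorithm there accepts a candidate whenever the true constraints allow it, so its analysis must pay for a rejection caused anywhere in the span. This takes two critical timeslots per instance, a conflict timeslot of least capacity, and a structural lemma relating them [7, Lemma 6]. We use a stricter acceptance test, a single linear inequality, and charge profits with the coefficients of that same inequality. Every rejection is then paid for by definition, and none of those three devices is needed. What remains is to add up three capacity constraints.

For large demands, [7] uses two separate reductions. The general one goes through a rectangle colouring lemma of Bonsma, Schulz and Wiese [6], and the one for NBA goes through interval selection [9,10]. We replace both by one pigeonhole argument, fed into the procedure that also handles small demands.

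## 2 Overview

Call timeslot $t$ *lower* than $t'$ if $c(t)<c(t')$, or if $c(t)=c(t')$ and $t<t'$. The *bottleneck timeslot* $\mathrm{bt}(u)$ is the lowest timeslot in the span of $u$, and $\mathrm{bc}(u)$ is its capacity. These values take $O(n^2)$ time to compute. We discard instances with $h(u)>\mathrm{bc}(u)$, since they lie in no feasible set. A remaining instance is *small* if $h(u)\le \mathrm{bc}(u)/2$, and *large* otherwise.

Suppose that $\mathcal U$ is partitioned into sets $V_i$, and that we have feasible sets $S_i$ with $\mathrm{Opt}(V_i)\le f_i\,p(S_i)$. Since $\mathrm{Opt}(\mathcal U)\le\sum_i\mathrm{Opt}(V_i)$, the best $S_i$ is a $(\sum_i f_i)$-approximation. The small instances form one part of our partition.

**Lemma 1.** *For a set $V$ of small instances, a feasible $S\subseteq V$ with $\mathrm{Opt}(V)\le 7\,p(S)$ can be found in time $O(|V|^2)$.*

To divide the large instances, define the *band* of $u$ to be the real interval
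$$I(u)=\big(\mathrm{bc}(u)-h(u),\ \mathrm{bc}(u)\big].$$
This is the vertical side of the rectangle that [6] associates with $u$. A *layer* is a set of large instances, each given a *level* $y(u)\in I(u)$, such that any two members with intersecting bands have the same level.

**Lemma 2.** *For a layer $V$ with given levels, a feasible $S\subseteq V$ with $\mathrm{Opt}(V)\le 5\,p(S)$ can be found in time $O(|V|^2)$.*

**Lemma 3.** *The large instances can be partitioned into at most $1+\lfloor\log n\rfloor$ layers. Under NBA, they form a single layer. In both cases, the layers and levels can be found in time $O(n^2)$.*

Apply Lemma 1 to the small instances and Lemma 2 to each layer, and return the best solution. The parts are disjoint, so the total time is $O(n^2)$. Adding the ratios gives both main theorems.

**Theorem 1.** *BagUFP has a $(12+5\lfloor\log n\rfloor)$-approximation algorithm that runs in time $O(n^2)$.*

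**Theorem 2.** *BagNbaUFP has a 12-approximation algorithm that runs in time $O(n^2)$.*

The paper [7] also derives a 13-approximation for UFP from the following result of [6]: UFP without bags, with all instances large, has a 4-approximation algorithm running in time $O(n^4)$. Combining the same result with Lemma 1 improves this corollary too. No other statement in this paper relies on an outside result.

**Corollary 1.** *UFP without bags has an 11-approximation algorithm that runs in time $O(n^4)$.*

Section 3 presents the common procedure. Lemma 1 is proved in Section 4, and Lemmas 2 and 3 in Section 5.

## 3 The Selection Procedure

The procedure is the two-phase local ratio method of [4,5]. We state it as a weighted form of the method used for graphs with a good elimination order [2,17]. A similar weighted condition on orderings appears in [13].

Let $V\subseteq\mathcal U$ be totally ordered by $\prec$, and let a weight $w(u,v)\ge0$ be given for each pair $u\prec v$. Put $w(u,v)=0$ for all other pairs, and write $w(u,X)=\sum_{v\in X}w(u,v)$.

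**Lemma 4.** *Suppose that $w(u,F)\le k$ for every $u\in V$ and every feasible $F\subseteq V$. Then in time $O(|V|^2)$ one can find a set $S\subseteq V$ such that*

1. *$S$ obeys the bag constraint, and $w(u,S)<1$ for every $u\in S$;*
2. *$\mathrm{Opt}(V)\le (k+1)\,p(S)$.*

Each application will therefore need two checks: the bound $k$, and that property 1 implies the capacity constraint.

### 3.1 Algorithm

Let $a(u,v)=w(u,v)+1$ if $u\preceq v$ and the two belong to the same job, and let $a(u,v)=w(u,v)$ otherwise. In particular, $a(u,u)=1$. Write $a(u,X)=\sum_{v\in X}a(u,v)$.

**Forward Phase:** For each $v$, from first to last, compute
$$\delta(v)=\max\Big\{0,\ p(v)-\sum_{u\prec v}\delta(u)\,a(u,v)\Big\}.$$

**Reverse Phase:** Start with $S=\emptyset$. For each $u$, from last to first, add $u$ to $S$ if $\delta(u)>0$ and $a(u,S)<1$.

Both phases take $O(|V|^2)$ time.

### 3.2 Analysis

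When $u$ is added, the test $a(u,S)<1$ shows that $S$ contains no instance of the same job and that $w(u,S)<1$. Adding $u$ and instances preceding it does not change $w(u,S)$. This proves property 1.

For property 2, the definition of $\delta$ gives
$$p(v)\le\sum_{u\in V}\delta(u)\,a(u,v),\qquad\text{with equality if }\delta(v)>0. \tag{1}$$
In particular, equality holds for all $v\in S$. Every $u$ with $\delta(u)>0$ ends with $a(u,S)\ge1$: either it was rejected for that very reason, or it was added and $a(u,u)=1$. A feasible $F\subseteq V$ has at most one instance from the job of $u$, so $a(u,F)\le k+1$. Summing (1) over $F$ and over $S$, we get
$$p(F)\le\sum_u\delta(u)\,a(u,F)\le(k+1)\sum_u\delta(u)\le(k+1)\sum_u\delta(u)\,a(u,S)=(k+1)\,p(S).$$
This proves Lemma 4. □

## 4 Small Job Instances

We now prove Lemma 1. The idea of ordering by decreasing bottleneck capacity comes from [7]. Passing to the nearest low timeslots on either side is the argument of [6, Proposition 3.3], applied here to a whole span instead of one timeslot.

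**Algorithm:** Order $V$ by bottleneck timeslot, from highest to lowest, breaking ties arbitrarily. For $u\prec v$, set
$$w(u,v)=\begin{cases}2h(v)/\mathrm{bc}(u)&\text{if $u$ and $v$ overlap,}\\ 0&\text{otherwise.}\end{cases}$$
Output the set $S$ of Lemma 4.

**The Bound $k=6$:** Fix $u\in V$. Among the timeslots lower than $\mathrm{bt}(u)$, let $L$ be the nearest one to the left of $\mathrm{bt}(u)$ and $R$ the nearest one to its right. Omit either if it does not exist. The span of $u$ lies strictly between $L$ and $R$.

Every $v\succ u$ that overlaps $u$ is active at $L$, at $\mathrm{bt}(u)$ or at $R$. This is clear if $\mathrm{bt}(v)=\mathrm{bt}(u)$. Otherwise $\mathrm{bt}(v)$ is lower than $\mathrm{bt}(u)$, so $\mathrm{bt}(v)\le L$ or $\mathrm{bt}(v)\ge R$. The span of $v$ reaches from there into the span of $u$, and hence contains $L$ or $R$.

Each of the three timeslots has capacity at most $\mathrm{bc}(u)$. In a feasible set $F$, such instances $v$ therefore have total demand at most $3\,\mathrm{bc}(u)$. Thus $w(u,F)\le6$.

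**Feasibility:** Let $t$ be a timeslot used by $S$, and let $u$ be the first member of $S$ under $\prec$ that is active at $t$. The other members active at $t$ follow $u$ and overlap it. Since $w(u,S)<1$, their total demand is less than $\mathrm{bc}(u)/2$. Adding $h(u)\le\mathrm{bc}(u)/2$ leaves the total below $\mathrm{bc}(u)\le c(t)$. This proves Lemma 1. □

*Remark.* Suppose instead that $h(u)\le\gamma\,\mathrm{bc}(u)$ for all $u\in V$, where $0<\gamma<1$. Replacing the factor 2 in $w$ by $1/(1-\gamma)$ gives the ratio $1+3/(1-\gamma)$ by the same proof. The corresponding ratio in [7] is $1+4/(1-\gamma)$.

## 5 Large Job Instances

### 5.1 A Single Layer

We prove Lemma 2. The feasibility argument below is from [6]. The bound of four is also implied by the colouring lemma of [6], but a direct count suffices.

**Algorithm:** Order the layer $V$ by increasing ending timeslot, breaking ties arbitrarily. For $u\prec v$, set
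$$w(u,v)=\begin{cases}1&\text{if $u$ and $v$ overlap and $y(u)=y(v)$,}\\ 0&\text{otherwise.}\end{cases}$$
Output the set $S$ of Lemma 4.

**The Bound $k=4$:** Fix $u\in V$, and put $t=e(u)$ and $y=y(u)$. Every $v$ with $w(u,v)=1$ is active at $t$ and has $y\in I(v)$.

Suppose that a feasible set contains five such instances. Then three of them have bottleneck timeslots at or before $t$, or three have them after $t$. Call these three $v,v',v''$, where $\mathrm{bt}(v)$ is nearest to $t$. Each of their spans contains $t$ and its own bottleneck timeslot, so all three are active at $\mathrm{bt}(v)$.

From $y\in I(v)$ we get $h(v)>\mathrm{bc}(v)-y$. Since $v'$ is large and $y\in I(v')$, we get $h(v')>\mathrm{bc}(v')/2\ge y/2$, and likewise $h(v'')>y/2$. The three demands sum to more than $\mathrm{bc}(v)$, the capacity of $\mathrm{bt}(v)$. This is a contradiction.

**Feasibility:** Fix any timeslot $t$. Since $w(u,S)<1$ for all $u\in S$, the members of $S$ active at $t$ have distinct levels, and hence disjoint bands. These bands lie in $(0,c(t)]$, and their lengths are the demands. So the demands sum to at most $c(t)$. This proves Lemma 2. □

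### 5.2 Partition into Layers

It remains to prove Lemma 3. Under NBA, every large instance satisfies
$$\mathrm{bc}(u)-h(u)<h(u)\le c_{\min}\le\mathrm{bc}(u).$$
Giving all of them the level $c_{\min}$ makes them a single layer.

In general, we use the standard halving decomposition for rectangles [1,15]. A related decomposition is applied to large flows in [14]. Let $y_1<\dots<y_m$ be the distinct bottleneck capacities, so $m\le n$. The *rank* of an index $i$ is the largest $j$ such that $2^j$ divides $i$. Ranks lie in $\{0,\dots,\lfloor\log n\rfloor\}$.

For each large $u$, choose an index $i$ of greatest rank with $y_i\in I(u)$. One exists because $\mathrm{bc}(u)\in I(u)$. Set $y(u)=y_i$, and put $u$ in $V_j$, where $j$ is the rank of $i$. With the ranks tabulated, this takes $O(n)$ time per instance.

Suppose that $u,v\in V_j$ have intersecting bands but different levels $y_i<y_{i'}$. Both $i$ and $i'$ are odd multiples of $2^j$, so some index $q$ between them has rank greater than $j$. The set $I(u)\cup I(v)$ is an interval containing $y_i$ and $y_{i'}$, so it contains $y_q$. This contradicts the choice made for $u$ or for $v$. Hence every $V_j$ is a layer, which proves Lemma 3. □
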